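# The contact problem in Lagrangian systems with independent bilateral and unilateral constraints and small sliding Coulomb's friction: A short proof of well-posedness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrangian systems; contact problem; sliding friction; linear complementarity problem; P-matrix; least squares

**Abstract**

Consider a Lagrangian system with a positive definite mass matrix and independent bilateral and unilateral constraints, whose frictional contacts all slide. Blumentals, Brogliato and Bertails-Descoubes showed that the acceleration and the contact forces exist and are unique if the friction coefficients satisfy two calculable smallness conditions. We give a short, self-contained proof of this result, with the same hypotheses and constants. The contact problem is written as a piecewise linear equation in which each term depends on one scalar unknown. If the residual of this equation is not zero, it can be decreased by changing a single unknown, so a least squares solution is an exact solution. No theorem from complementarity theory and no fixed point theorem is used. The same argument gives one closed-form friction bound that contains their bounds for bilateral systems, for unilateral systems and for systems with frictionless joints.

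## 1 Introduction

The contact problem asks for the acceleration and the contact forces of a mechanical system whose position and velocity are given. It has been known since Painlevé [9] that sliding friction may leave it with no solution, or with several. For unilateral constraints, small friction coefficients were shown to restore solvability by Lötstedt [8], and with an explicit bound by Pang and Trinkle [10]. Ivanov [6] brought frictional bilateral constraints into the complementarity framework by splitting their multipliers into positive and negative parts.

Blumentals, Brogliato and Bertails-Descoubes [1] give calculable conditions for existence and uniqueness when the mass matrix is positive definite and the constraints are independent. We take as their main theorem the one that treats the general problem, [1, Proposition 14], where both kinds of constraints are present and all contacts slide with friction. Its proof has three steps:

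- The frictionless linear complementarity problem (LCP) is uniquely solvable, so its matrix is a P-matrix.
- A perturbation theorem of Chen and Xiang [2] transfers this property to the frictional matrix.
- An LCP with a P-matrix is uniquely solvable, by the theorem of Samelson, Thrall and Wesler [12].

Much of the difficulty lies in the last theorem. Its textbook proof [4, §3.3] combines the sign-reversal characterization of P-matrices, a theorem of the alternative, the Frank–Wolfe theorem and the KKT conditions. Another proof establishes the finiteness of a pivoting algorithm [11]. Later criteria for absolute value equations do not avoid it, since the necessary and sufficient condition of Wu and Shen [14, Theorem 3.2] is deduced from it.

In this paper the three steps are replaced by one descent step (Proposition 2) and one norm inequality (Proposition 3). Existence is obtained without principal minors, and the P-matrix property follows afterwards in a few lines.

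Several ingredients are borrowed. The splitting of the multipliers is that of [6, 1], and the norm inequality is the estimate behind [2]. The *statement* of Proposition 2 is known in equivalent forms [12, 13, 14], as are its link with P-matrices [7] and the secant identity in its proof (see, *e.g.*, [15, Lemma 3.15]). Minimizing a residual is the classical way to obtain surjectivity in the inverse function theorem. Clarke [3] extended it to Lipschitz maps by means of generalized Jacobians, and it also underlies merit function methods for complementarity problems [5]. Our contribution is the resulting direct proof. The contact equation is a sum of functions of one variable, so a move along one coordinate does the work of the nonsmooth calculus.

### 1.1 Dynamics of Lagrangian systems with sliding contacts

The time $t$ and the state $(q,\dot q)\in\mathbb R^n\times\mathbb R^n$ are fixed, and we drop them from the notation. There are $m=m_b+m_u$ contacts. The first $m_b$ are bilateral. The other $m_u$ are unilateral, closed, and have zero normal velocity. The contact problem [1, (60)] is to find $\ddot q\in\mathbb R^n$ and $\lambda\in\mathbb R^m$ such that

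$$M\ddot q+F=G\lambda-H[\mu\xi]\,|\lambda|, \tag{1a}$$

$$a=G^T\ddot q+\gamma, \tag{1b}$$

$$a_b=0,\qquad 0\le\lambda_u\perp a_u\ge0. \tag{1c}$$

Here $M$ is the symmetric mass matrix and $F$ collects the forces other than contact forces. The columns of $G=(\nabla h_{n,b}\ \ \nabla h_{n,u})$ are the gradients of the constraints, and those of $H=(H_{t,b}\ \ H_{t,u})$ are the generalized tangential directions. The vector $\lambda$ contains the normal forces, $a$ contains the normal accelerations, and $\gamma=\frac{d}{dt}(G^T)\dot q$. Contact $i$ has friction coefficient $\mu_i\ge0$ and sliding direction $\xi_i\in\{-1,1\}$. As in [1], the following is assumed throughout.

**Assumption 1** *$M\succ0$, the constraints are independent ($G$ has rank $m$), and every contact with $\mu_i>0$ is sliding.*

**Organization:** Section 2 introduces the frictionless quantities that enter the hypotheses. The main theorem is proved in Sections 3.1 and 3.2, and the closed-form bound in Section 3.3. Appendix A checks that our LCP is the one in [1].

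### 1.2 Further notations

**Mathematical notations** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\sigma_{\min}$ for the smallest singular value. The operations $|s|$, $s^+=\max(s,0)$ and $s^-=\max(-s,0)$ act componentwise, and $[\mu\xi]=\operatorname{diag}(\mu_i\xi_i)$. The set of $m\times m$ diagonal matrices with entries in $[0,1]$ is denoted by $\mathcal D$. A P-matrix is a square matrix whose principal minors are all positive.

**Mechanical notations** The subscripts $b$ and $u$ select bilateral and unilateral blocks, and empty blocks are omitted. We set

$$A=G^TM^{-1}G,\qquad T=G^TM^{-1}H,\qquad B=T[\mu\xi],\qquad w=\gamma-G^TM^{-1}F.$$

The Delassus matrix $A$ is symmetric positive definite. Since (1a) determines $\ddot q$ from $\lambda$, problem (1) amounts to (1c) together with

$$a=A\lambda-B|\lambda|+w. \tag{2}$$

## 2 Frictionless systems

The size of the friction is measured in [1] against the matrix

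$$N_0=\begin{pmatrix}I&-A_{bb}^{-1}A_{bu}\\0&A_c\end{pmatrix},\qquad A_c=A_{uu}-A_{ub}A_{bb}^{-1}A_{bu}, \tag{3}$$

through the constant of Chen and Xiang

$$\beta_2(N_0)=\max_{D\in\mathcal D}\big\|(I-D+DN_0)^{-1}D\big\|. \tag{4}$$

The only purpose of this section is to check that (4) makes sense.

**Proposition 1** *Let Assumption 1 hold. Then $I-D+DN_0$ is non-singular for every $D\in\mathcal D$.*

**Proof:** This matrix is block triangular, with diagonal blocks $I$ and $I-D_{uu}+D_{uu}A_c$. If the second block annihilates $v$, then $(1-d_i)v_i+d_i(A_cv)_i=0$, and hence $v_i(A_cv)_i\le0$, for every $i$. Summing gives $v^TA_cv\le0$. Being a Schur complement in $A$, the matrix $A_c$ is positive definite, so $v=0$. ■

## 3 Systems with sliding Coulomb's friction

### 3.1 The contact problem as a piecewise linear equation

To any $y,x\in\mathbb R^m$ associate

$$\lambda=\begin{pmatrix}y_b-x_b\\x_u\end{pmatrix},\qquad \eta=\begin{pmatrix}y_b+x_b\\x_u\end{pmatrix},\qquad a=\begin{pmatrix}0\\y_u\end{pmatrix}. \tag{5}$$

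Then

$$A\lambda-B\eta-a=Uy-Vx, \tag{6}$$

where

$$U=\begin{pmatrix}A_{bb}-B_{bb}&0\\A_{ub}-B_{ub}&-I\end{pmatrix},\qquad V=\begin{pmatrix}A_{bb}+B_{bb}&B_{bu}-A_{bu}\\A_{ub}+B_{ub}&B_{uu}-A_{uu}\end{pmatrix}.$$

If $0\le y\perp x\ge0$, then $\eta=|\lambda|$ and (1c) holds. Conversely, every $(\lambda,a)$ satisfying (1c) comes from exactly one such pair, namely $y=(\lambda_b^+,a_u)$, $x=(\lambda_b^-,\lambda_u)$. These pairs are in turn parametrized by $s=y-x\in\mathbb R^m$, with $y=s^+$ and $x=s^-$. The contact problem is therefore the equation

$$\Phi(s)+w=0,\qquad \Phi(s)=Us^+-Vs^-. \tag{7}$$

**Proposition 2** *Let $U$ and $V$ be any real $m\times m$ matrices such that $J_D=U(I-D)+VD$ is non-singular for every $D\in\mathcal D$. Then (7) has exactly one solution $s$ for each $w$, and $s$ is a Lipschitz function of $w$.*

**Proof:** Let $S_i$ be the segment joining the $i$-th columns $U_i$ and $V_i$. The $J_D$ are exactly the matrices whose $i$-th column lies in $S_i$ for each $i$. We have $\Phi(s)=\sum_i\varphi_i(s_i)$, where $\varphi_i(\tau)=\tau U_i$ for $\tau\ge0$ and $\varphi_i(\tau)=\tau V_i$ for $\tau\le0$. Every difference quotient of $\varphi_i$ lies in $S_i$. Hence $\Phi(s)-\Phi(s')=J_D(s-s')$ for some $D\in\mathcal D$ depending on $s$ and $s'$, and

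$$\|\Phi(s)-\Phi(s')\|\ge c\,\|s-s'\|,\qquad c=\min_{D\in\mathcal D}\sigma_{\min}(J_D)>0. \tag{8}$$

This gives uniqueness and Lipschitz dependence.

Taking $s'=0$ in (8) shows that the continuous function $\|\Phi(s)+w\|$ tends to infinity with $\|s\|$. It thus attains its minimum at some $s$. Suppose that the residual $r=\Phi(s)+w$ is not zero. If every $S_i$ contained a vector orthogonal to $r$, these vectors would form a matrix $J_D$ with $r^TJ_D=0$, which is impossible. So for some $i$, the numbers $r^TU_i$ and $r^TV_i$ are non-zero and have the same sign. Add to $s_i$ a small $\varepsilon$ of the opposite sign. The residual becomes $r+\varepsilon p$ with $p\in\{U_i,V_i\}$, and

$$\|r+\varepsilon p\|^2=\|r\|^2+2\varepsilon\,r^Tp+\varepsilon^2\|p\|^2<\|r\|^2 .$$

This contradicts minimality, so $r=0$. ■

### 3.2 Unilaterally/bilaterally constrained systems

When $U$ is non-singular, the equation $Uy-Vx+w=0$ can be solved for $y$. The contact problem then becomes the LCP

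$$0\le x\perp N_\mu x+z\ge0,\qquad N_\mu=U^{-1}V,\quad z=-U^{-1}w. \tag{9}$$

This is the LCP (62) of [1], and $N_\mu$ reduces to $N_0$ when there is no friction (see Appendix A). Let $P_\mu=N_\mu-N_0$. The main theorem reads as follows.

**Proposition 3 ([1, Proposition 14])** *Let Assumption 1 hold, and suppose that*

$$\Big(\max_{1\le i\le m_b}\mu_i\Big)\,\|T_{bb}\|<\sigma_{\min}(A_{bb}) \tag{10}$$

*and*

$$\beta_2(N_0)\,\|P_\mu\|<1. \tag{11}$$

*Then $N_\mu$ is a P-matrix, the LCP (9) has a unique solution for every $z$, and the contact problem (1) has a unique solution $(\ddot q,\lambda)$ for every $F$.*

**Proof:** By (10), $\|B_{bb}\|<\sigma_{\min}(A_{bb})$. So $A_{bb}-B_{bb}$ and $U$ are non-singular, $N_\mu$ is well defined, and $J_D=U(I-D+N_\mu D)$.

Let $D\in\mathcal D$ and $(I-D+N_\mu D)v=0$. Multiplying by $D$ and setting $x=Dv$ gives

$$(I-D+DN_0)\,x=-DP_\mu x,\qquad\text{hence}\qquad\|x\|\le\beta_2(N_0)\,\|P_\mu\|\,\|x\|.$$

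By (11), $x=0$, and then $v=x-N_\mu x=0$. Thus every $J_D$ is non-singular, and Proposition 2 gives the unique solvability of (7), hence of (9) and (1).

Finally, $\det(I-D+N_\mu D)$ does not vanish on the convex set $\mathcal D$ and equals $1$ at $D=0$, so it is positive on $\mathcal D$. Its values at the non-zero matrices $D$ with entries in $\{0,1\}$ are the principal minors of $N_\mu$. ■

**Remark 1** *Condition (10) was used only to invert $A_{bb}-B_{bb}$, so it may be replaced by the non-singularity of this matrix. It is void when $m_b=0$.*

### 3.3 Mixed frictional/frictionless contacts

The other friction bounds in [1, Propositions 10–13 and 15] are ratios of singular values. They follow together from Proposition 2. Choose any set, possibly empty, of frictionless bilateral contacts, and denote it by the subscript $0$. Let $R$ be the set of all remaining contacts, assumed non-empty, and put

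$$\tilde A=A_{RR}-A_{R0}A_{00}^{-1}A_{0R}\succ0,\qquad \tilde T=T_{RR}-A_{R0}A_{00}^{-1}T_{0R}.$$

**Proposition 4** *Let Assumption 1 hold, let $\mu_{\max}=\max_i\mu_i$, and suppose that*

$$\mu_{\max}\,\|\tilde T\|<\sigma_{\min}(\tilde A). \tag{12}$$

*Then the contact problem (1) has a unique solution for every $F$, and $\lambda$ is a Lipschitz function of $w$.*

**Proof:** Let $D\in\mathcal D$ and $J_Dv=0$. Set $y=(I-D)v$ and $x=-Dv$, and define $\lambda,\eta,a$ by (5). Then $Uy-Vx=0$, so $A\lambda-B\eta=a$ by (6). Since $y_ix_i\le0$ for each $i$, we have $|\eta|\le|\lambda|$ and $\lambda^Ta\le0$.

At the contacts in the set $0$, the columns of $B$ and the entries of $a$ vanish. Eliminating $\lambda_0$ therefore gives $\tilde A\lambda_R=\tilde T[\mu\xi]_{RR}\,\eta_R+a_R$. Taking the scalar product with $\lambda_R$ yields

$$\sigma_{\min}(\tilde A)\,\|\lambda_R\|^2\le\mu_{\max}\|\tilde T\|\,\|\lambda_R\|^2 .$$

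By (12), $\lambda_R=0$. Hence $\eta_R=0$ and $a=0$, and then $A_{00}\lambda_0=0$ gives $\lambda_0=0$. So $v=y-x=(\lambda_b,\,a_u-\lambda_u)=0$. Proposition 2 now applies, and $\lambda=(s_b,s_u^-)$ is a Lipschitz function of $s$. ■

The results of [1] correspond to the following choices.

| Contacts | Set $0$ | Result of [1] |
|---|---|---|
| All bilateral | Empty | Propositions 10 and 11 (the latter without its factor $1/3$) |
| All bilateral, some frictionless | The frictionless contacts | Proposition 12 |
| All unilateral | Empty | Proposition 13 |
| Mixed, bilateral ones frictionless | All bilateral contacts | Proposition 15 |

Proposition 13 of [1] also asserts that $A-B$ is positive definite. This follows from $v^T(A-B)v\ge(\sigma_{\min}(A)-\mu_{\max}\|T\|)\|v\|^2$.

With an empty set $0$, Proposition 4 also applies when both kinds of contacts have friction. It then gives the closed-form condition $\mu_{\max}\|T\|<\sigma_{\min}(A)$, as an alternative to (10)–(11).

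**Example: A rod between two rough guides** We add friction to the rod of [1, Figure 1(c)]. The rod is homogeneous, has unit mass and length $l$, and makes an angle $\theta\in(0,\pi/2)$ with two horizontal guides. Its lower tip is bilaterally constrained and its upper tip is unilaterally constrained. Then $M=\operatorname{diag}(1,1,l^2/12)$ and

$$G=\begin{pmatrix}0&0\\1&-1\\-\frac l2\cos\theta&-\frac l2\cos\theta\end{pmatrix},\qquad H=\begin{pmatrix}1&1\\0&0\\\frac l2\sin\theta&-\frac l2\sin\theta\end{pmatrix},$$

so that

$$A=\begin{pmatrix}3\cos^2\theta+1&3\cos^2\theta-1\\3\cos^2\theta-1&3\cos^2\theta+1\end{pmatrix},\qquad T=3\sin\theta\cos\theta\begin{pmatrix}-1&1\\-1&1\end{pmatrix}.$$

The eigenvalues of $A$ are $2$ and $6\cos^2\theta$, and $\|T\|=6\sin\theta\cos\theta$. When $3\cos^2\theta\le1$, condition (12) reads $\mu_{\max}<\cot\theta$.

This bound is sharp. Let the rod translate to the right, so that $\xi=(1,1)$, and take $\mu_1=\mu_2=\cot\theta$. For $\lambda_b\le0\le\lambda_u$ one finds $A\lambda-B|\lambda|=(\lambda_b-\lambda_u,\ \lambda_u-\lambda_b)$. Since $G$ has rank $2$, some force $F$ gives $w=(2,-2)$. Every $\lambda=(\tau-1,\tau+1)$ with $|\tau|\le1$ then solves the contact problem.

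## 4 Recapitulation

Under Assumption 1, the contact problem is the equation (7), and it is uniquely solvable as soon as the matrices $J_D$ are non-singular. Uniqueness holds because the secants of $\Phi$ are among these matrices. Existence holds because a residual that no single unknown can decrease is a left null vector of one of them. Each smallness condition then gives the non-singularity of $J_D$ through one inequality. Beyond linear algebra, the proofs use only the existence of minima on compact sets and the intermediate value theorem. Sticking contacts, redundant constraints and singular mass matrices lie outside Assumption 1 and are not treated.

## A Identification with the LCP in [1]

In the notation of [1],

$$A=\begin{pmatrix}A_{nb}&A_{nbnu}\\A_{nunb}&A_{nu}\end{pmatrix},\qquad T=\begin{pmatrix}A_{tb}&A_{nbtu}\\A_{nutb}&A_{tu}\end{pmatrix},\qquad w=\begin{pmatrix}w_1\\w_2\end{pmatrix}.$$

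Thus (10) is the condition $\max_{i\le m_b}\mu_i<\mu^b_{\max}(q)$ of [1]. The six blocks defined after [1, (62)], written here in sans serif type, are

$$\mathsf A=A_{bb}-B_{bb},\qquad \bar{\mathsf A}=A_{bb}+B_{bb},\qquad \mathsf B=A_{bu}-B_{bu},$$

$$\mathsf C=A_{ub}-B_{ub},\qquad \bar{\mathsf C}=A_{ub}+B_{ub},\qquad \mathsf D=A_{uu}-B_{uu}.$$

Therefore

$$N_\mu=U^{-1}V=\begin{pmatrix}\mathsf A^{-1}&0\\\mathsf C\mathsf A^{-1}&-I\end{pmatrix}\begin{pmatrix}\bar{\mathsf A}&-\mathsf B\\\bar{\mathsf C}&-\mathsf D\end{pmatrix}=\begin{pmatrix}\mathsf A^{-1}\bar{\mathsf A}&-\mathsf A^{-1}\mathsf B\\\mathsf C\mathsf A^{-1}\bar{\mathsf A}-\bar{\mathsf C}&\mathsf D-\mathsf C\mathsf A^{-1}\mathsf B\end{pmatrix},$$

and $z=(-\mathsf A^{-1}w_1,\ w_2-\mathsf C\mathsf A^{-1}w_1)$. These are the matrix $M^\mu_{ub}$ and the vector $(z_1,z_2)$ of [1, (62)], and the unknown is the same, $x=(\lambda_b^-,\lambda_u)$.

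Setting $B=0$ gives (3), which is the matrix $M^0_{ub}$ of [1, (63)]. (The factor $A_{nbtu}^T$ printed there should read $A_{nbnu}^T$, as in [1, (67)].) Hence $P_\mu$ and condition (11) coincide with those of [1].
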